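# Faster than Root-$n$ Smoothed GMM for Dynamic Quantile Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the parameters of a dynamic quantile model can be estimated. Liu, de Castro and Galvao (2026) prove that a smoothed GMM estimator of the quantile $\tau$ and the remaining parameters $\beta$ is $\sqrt n$-asymptotically normal. We show that the minimax rate for $\beta$ is $\sqrt{\kappa/n}+1/n$, where $\kappa$ is the probability that the two Euler errors differ in sign. The hypotheses behind the quantile Euler equation force $\kappa=0$, so in the economic model $\beta$ can be estimated at rate $n$. Smoothed GMM with shared instruments and a small ridge attains the minimax rate without knowledge of $\kappa$. With bandwidth $h$ and $n(\kappa+h)\to\infty$, the estimator of $\beta$ is asymptotically normal at rate $\sqrt{n/(\kappa+h)}$, and inference is valid uniformly in $\kappa$. We also derive a Poisson-type limit law at rate $n$.

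## 1. Introduction

In the dynamic quantile model of de Castro and Galvao (2019), an agent ranks uncertain futures by their $\tau$-quantile. The level $\tau$ measures attitude toward risk, and a vector $\beta$ describes discounting and intertemporal substitution. Liu, de Castro and Galvao (2026), henceforth LCG, estimate both by stacking the Euler equations of two choice variables. They build on the smoothed moments of Kaplan and Sun (2017) and de Castro, Galvao, Kaplan and Liu (2019).

LCG's main result, their Theorem 5, is asymptotic normality at rate $\sqrt n$. It improves on the cube-root rate of de Castro, Galvao and Ota (2026), and to our knowledge it is the best rate available for this problem. Galvao, Hounyo and Lin (2026) have since extended smoothed GMM to panels with a known quantile level.

Our starting point is that the Euler equations are derived with one scalar shock, in which every Euler error is increasing. Errors with the same zero quantile must then have the same sign. Hence the difference between two moment functions that share an instrument has no variance at the true parameter, although it generally has a nonzero slope. Let $\kappa$ be the probability that the signs differ. We allow $\kappa$ to be zero, fixed and positive, or drifting, and make four contributions.

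First, we sharpen LCG's limit theorem for efficient GMM. If $n(\kappa+h)\to\infty$, the estimator of $\beta$ is asymptotically normal at rate $\sqrt{n/(\kappa+h)}$ (Theorem 6). For fixed $\kappa>0$ this is their conclusion. In the economic model, the rate is $\sqrt{n/h}$, and $\tau$ is estimated as precisely as if $\beta$ were known (Corollary 7). The same standard errors and overidentification test apply in all of these cases.

Second, with $h=O(1/n)$ the error in $\beta$ is $O_p(\sqrt{\kappa/n}+1/n)$ (Theorem 4). In the economic model, this replaces the rate $\sqrt n$ by $n$.

Third, no estimator has a better worst-case rate (Theorem 8).

Fourth, in the economic model we find the limit law of a rate-$n$ estimator. We also give a confidence set of diameter $O_p(1/n)$ whose coverage tends to one (Theorem 9).

LCG assume a uniform law of large numbers, a central limit theorem and convergence of the sample Jacobian. We derive what we need from conditions on the data. In exchange, we use fourth moments and require the moment functions to be martingale differences, as they are under the Euler equation or iid sampling. The faster rates also need the two choices to respond differently to the shock. In the consumption design of Section 6, this requirement is equivalent to LCG's rank condition.

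Several ideas come from earlier work.

- Sign agreement is an observable counterpart of rank invariance in Chernozhukov and Hansen (2005).
- Singular or nearly singular moment covariances are studied by Caner (2008), Peñaranda and Sentana (2012) and Andrews and Guggenberger (2019). Mixed rates are studied by Antoine and Renault (2012). The difficulty here is that the moments are discontinuous. Their variance grows linearly with the distance from the truth, so a $\sqrt n$-consistent first step may misjudge its order of magnitude.
- Seo and Linton (2007) obtain the rate $\sqrt{n/h}$ for a smoothed threshold estimator.
- Poisson limits for integral-type estimators appear in Ibragimov and Has'minskii (1981) and Chernozhukov and Hong (2004).
- Rates of the form $\sqrt{\kappa/n}+1/n$ are familiar in classification (Devroye and Lugosi, 1995).

Sections 2 and 3 describe the model and its moments, and Section 4 defines the estimators. Section 5 states the results, Section 6 applies them to consumption, and Section 7 concludes. The Appendix contains the proofs.

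*Notation.* The positive constants $c$ and $C$ do not depend on $n$ and may change between uses. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean norm, and "w.p.a.1" for "with probability approaching one". Sums over $i$ run from $1$ to $n$.

## 2. The Economic Model

LCG's Theorem 1, due to de Castro, Galvao and Nunes (2025), states that the Euler error

$$
\frac{\partial u}{\partial y_j}(x_{i-1},y_{i-1},e_{i-1})+\delta\,\frac{\partial u}{\partial x}(x_i,y_i,e_i)\cdot\frac{\partial\phi}{\partial y_j}(y_{i-1},e_i)
$$

has conditional $\tau_0$-quantile zero given the agent's information $\mathcal F_{i-1}$. Here $x$ is the state, $y$ the choice, $u$ the utility and $\phi$ the law of motion. The shock $e_i$ is scalar, and the theorem assumes that the second term, evaluated along the optimal path, increases in $e_i$.

Write the error for choice $j\in\{1,2\}$ as $\Lambda_{ji}(\beta)=\Lambda(Y_{ji},X_{ji},\beta)$. Let $S_{i-1}$ be the agent's full state, which the econometrician need not observe. If $e_i$ has a continuous conditional distribution and $U_i$ is its conditional rank, the model takes the following form.

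**Assumption 1 (single shock).** $\Lambda_{ji}(\beta)=\ell_j(S_{i-1},U_i,\beta)$, where $U_i$ is $\mathcal F_i$-measurable, uniform on $(0,1)$ and independent of $\mathcal F_{i-1}$. The function $\ell_j(S_{i-1},\cdot,\beta_0)$ is nondecreasing, and $\mathrm P(\Lambda_{ji}(\beta_0)\le0\mid\mathcal F_{i-1})=\tau_0$. The instruments are functions of $S_{i-1}$, and both equations use the constant as an instrument.

Define

$$
H_{ji}(\beta)=1\{\Lambda_{ji}(\beta)\le0\},\qquad \kappa=\mathrm P\big(H_{1i}(\beta_0)\ne H_{2i}(\beta_0)\big).
$$

**Lemma 1.** *Under Assumption 1, $H_{1i}(\beta_0)=H_{2i}(\beta_0)=1\{U_i\le\tau_0\}$ almost surely. In particular, $\kappa=0$.*

Real data may be driven by further shocks, so Assumption 1 is imposed only where we say so.

## 3. Moment conditions representation

Let $\theta=(\beta^\top,\tau)^\top$. LCG use the moments $Z_{ji}[H_{ji}(\beta)-\tau]$ for $j=1,2$, with $Z_{ji}\in\mathbb R^{d_Z}$. Split $Z_{ji}$ into a part $Z_i^c$ common to both equations and a remaining part $Z^o_{ji}$. Either part may be absent. A fixed invertible transformation turns the moments into a *level* block and a *contrast* block:

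$$
g_i^u(\theta)=\begin{bmatrix}g_i^{u,L}(\theta)\\ g_i^{u,\Delta}(\beta)\end{bmatrix},\qquad
g_i^{u,L}=\begin{bmatrix}Z_{1i}[H_{1i}(\beta)-\tau]\\ Z^o_{2i}[H_{2i}(\beta)-\tau]\end{bmatrix},\qquad
g_i^{u,\Delta}=Z_i^c[H_{1i}(\beta)-H_{2i}(\beta)]. \tag{1}
$$

Let $Z_i^L=(Z_{1i}^\top,Z_{2i}^{o\top})^\top$, $M(\theta)=\mathrm E g_i^u(\theta)$ and $\Sigma^u=\mathrm E[g_i^u(\theta_0)g_i^u(\theta_0)^\top]$. The Jacobian of $M$ at $\theta_0$ has the form

$$
G=\begin{bmatrix}G^L&-\mathrm EZ_i^L\\ G^\Delta&0\end{bmatrix}.
$$

We write $G_\beta$ for its first $d_\beta$ columns.

Under Assumption 1, the contrast block vanishes at $\beta_0$. Any shared instrument therefore makes $\Sigma^u$ singular, and the limiting efficient weight does not exist. LCG's Assumption A5 excludes shared instruments. The covariance is then nonsingular and their estimator converges at exactly the rate $\sqrt n$. This exclusion is costly and avoidable, since a variable known to the agent is a valid instrument for both equations.

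## 4. The smoothed GMM estimators

Let $\tilde I$ be the smoothing function and $K=\tilde I'$ its kernel. For $h\ge0$, put

$$
\tilde H_{ji}(\beta)=\int_{-1}^1 1\{\Lambda_{ji}(\beta)\le hv\}K(v)\,dv,\qquad \Delta_i(\beta)=\tilde H_{1i}(\beta)-\tilde H_{2i}(\beta).
$$

Thus $\tilde H_{ji}=\tilde I(-\Lambda_{ji}/h)$ if $h>0$, and $\tilde H_{ji}=H_{ji}$ if $h=0$. Define $g_i(\theta)$ by (1) with $\tilde H$ in place of $H$, and let

$$
\hat M(\theta)=\frac1n\sum_i g_i(\theta),\qquad \hat\Sigma(\theta)=\frac1n\sum_i g_i(\theta)g_i(\theta)^\top,\qquad \Sigma_n=\mathrm E\hat\Sigma(\theta_0).
$$

Given a preliminary estimate $\bar\theta$ and a ridge $\lambda\ge0$, let $\hat\theta(\bar\theta,\lambda)$ minimize

$$
Q(\theta)=\hat M(\theta)^\top A^{-1}\hat M(\theta),\qquad A=\hat\Sigma(\bar\theta)+\lambda I, \tag{2}
$$

over $\Theta=\mathcal B\times\mathcal T$.

### 4.1 Two-step GMM estimator

LCG's two-step estimator for serially uncorrelated moments is $\hat\theta_{2s}=\hat\theta(\bar\theta,0)$, where $\bar\theta$ is $\sqrt n$-consistent. The transformation in (1) does not change it.

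### 4.2 Three-step GMM estimator

For very small $\kappa+h$, a $\sqrt n$-consistent $\bar\theta$ is too imprecise to estimate the contrast variance. We therefore also consider

$$
\hat\theta_1\in\arg\min_\Theta\|\hat M(\theta)\|,\qquad \hat\theta_2=\hat\theta(\hat\theta_1,n^{-1/2}),\qquad \hat\theta_3=\hat\theta(\hat\theta_2,n^{-1}).
$$

For a minimizer $\hat\theta$ of (2), let the $l$th column of $\hat G$ be $\sqrt n[\hat M(\hat\theta+n^{-1/2}\iota_l)-\hat M(\hat\theta)]$, where $\iota_l$ is the $l$th unit vector. The variance estimator is $\hat V=(\hat G^\top A^{-1}\hat G)^{-1}$. None of these quantities uses $\kappa$.

## 5. Large sample properties

### 5.1 Assumptions

The law of the data may change with $n$, and with it $\theta_0$, $G$ and $\kappa$. The set $\Theta$, the constants, and the functions $\alpha$, $\omega$ and $K$ below do not. The results are therefore uniform over laws satisfying the assumptions.

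Let $O_i$ collect the date-$i$ observations. Write $\mathrm E_{i-1}=\mathrm E[\,\cdot\mid\mathcal F_{i-1}]$, $Z_i=(Z_{1i}^\top,Z_{2i}^\top)^\top$ and $w_i=1+\|Z_i\|^4$.

**Assumption 2.** The sequence $(O_i,S_i)$ is strictly stationary and adapted to $(\mathcal F_i)$. The law of $O_i$ given $\mathcal F_{i-1}$ depends only on $S_{i-1}$. The strong mixing coefficients of $(S_i)$ are at most $\alpha(t)$, where $\alpha(t)\to0$. There is a function $L_i$ of $S_{i-1}$ with $\mathrm E_{i-1}w_i\le L_i$ and $\mathrm EL_i^2\le C$.

**Assumption 3.** The set $\Theta\subset\mathbb R^{d_\beta}\times(0,1)$ is compact and contains the ball of radius $c$ about $\theta_0$. We have $\mathrm E_{i-1}g_i^u(\theta_0)=0$ and $G^\top G\succeq cI$. For each $\epsilon>0$, $\inf_{\|\theta-\theta_0\|\ge\epsilon}\|M(\theta)\|$ is bounded away from zero.

**Assumption 4.** $K$ is a bounded symmetric kernel on $[-1,1]$ of order $r\ge2$, and $0\le h=O(n^{-1/(2r)})$.

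**Assumption 5.** There is a function $\dot\Lambda_i\ge1$ of $O_i$ with $|\Lambda_{ji}(\beta)-\Lambda_{ji}(\beta')|\le\dot\Lambda_i\|\beta-\beta'\|$. For all $\beta\in\mathcal B$, $|u|\le c$ and $a>0$,

$$
\mathrm E_{i-1}\big[w_i1\{|\Lambda_{ji}(\beta)-u|\le\dot\Lambda_i a\}\big]\le L_ia .
$$

**Assumption 6.** Let $\mu_{ji}(\beta,u)=\mathrm E_{i-1}[Z_{ji}1\{\Lambda_{ji}(\beta)\le u\}]$. For $\|\beta-\beta_0\|+|u|\le c$, the following derivatives exist and satisfy

$$
\|\partial_\beta\mu_{ji}(\beta_0,0)\|+\|\partial_u^r\mu_{ji}(\beta_0,u)\|\le L_i,
$$

$$
\|\partial_\beta\mu_{ji}(\beta,u)-\partial_\beta\mu_{ji}(\beta_0,0)\|\le L_i\,\omega(\|\beta-\beta_0\|+|u|),
$$

where $\omega$ is nondecreasing and $\omega(0+)=0$.

**Assumption 7.** $\mathrm E_{i-1}[w_i1\{H_{1i}(\beta_0)\ne H_{2i}(\beta_0)\}]\le L_i\kappa$, and $\Sigma^u\succeq c\,\mathrm{diag}(I,\kappa I)$ in the blocks of (1).

**Assumption 8 (required only if $\liminf_n\kappa=0$).**

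(i) There is an event $\mathcal E_i\in\sigma(\mathcal F_{i-1},Z_i)$ with $\mathrm E[Z_i^cZ_i^{c\top}1_{\mathcal E_i}]\succeq cI$. On this event, the conditional densities $f_{ji}$ of $\Lambda_{ji}(\beta_0)$ given $(\mathcal F_{i-1},Z_i)$ are continuous on $[-c,c]$ and satisfy $f_{ji}\le C$ and $|f_{1i}-f_{2i}|\ge c$ there.

(ii) $G^{\Delta\top}G^\Delta\succeq cI$.

Assumption 2 imposes no mixing rate. For iid data one may take $S_i$ constant, so that every $\mathrm E_{i-1}$ is an ordinary expectation. Assumptions 3–6 are identification and smoothness conditions of the kind LCG use. Assumption 7 replaces nonsingularity of $\Sigma^u$. When $\kappa=0$, it restricts only the level block.

Assumption 8 says that the two choices are distinct. Some such condition is needed, because duplicating an equation gives $\kappa=0$ and adds no information.

Throughout, let

$$
s^2=\kappa+h+1/n,\qquad \Gamma=\mathrm{diag}(I,sI),\qquad \varrho=h^r+s/\sqrt n .
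$$

### 5.2 Consistency and rates

The first lemma linearizes the sample moments down to the scale $1/n$.

**Lemma 2.** *Under Assumptions 2–7:*

*(i) $\sup_\Theta\|\hat M-M\|=o_p(1)$.*

*(ii) For every $\epsilon>0$ and every sequence $a_n\to0$,*

$$
\sup_{\|b\|\le a_n,\ \tau\in\mathcal T}\Big\{\|\hat M(\beta_0+b,\tau)-\hat M(\beta_0,\tau)-G_\beta b\|-\epsilon\|b\|\Big\}=O_p(1/n).
$$

*(iii) If $\hat M(\check\theta)=O_p(\zeta)$ with $n^{-1/2}\le\zeta\to0$, then $\check\theta-\theta_0=O_p(\zeta)$. In particular, $\hat\theta_1$ is $\sqrt n$-consistent.*

The second lemma identifies the scale of the covariance matrix.

**Lemma 3.** *Let Assumptions 2–7 and 8(i) hold, and let $ns^2\to\infty$.*

*(i) For large $n$, $c\Gamma^2\preceq\Sigma_n\preceq C\Gamma^2$.*

*(ii) If $\bar\beta-\beta_0=o_p(s^2)$ and $\bar\tau-\tau_0=o_p(1)$, then $\Gamma^{-1}[\hat\Sigma(\bar\theta)-\Sigma_n]\Gamma^{-1}=o_p(1)$.*

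**Theorem 4.** *Under Assumptions 2–8, both $\hat\theta_2$ and $\hat\theta_3$ satisfy*

$$
\hat\beta-\beta_0=O_p\Big(h^r+\sqrt{\frac{\kappa+h}{n}}+\frac1n\Big),\qquad \hat\tau-\tau_0=O_p(n^{-1/2}).
$$

*The same holds for $\hat\theta_{2s}$ if $\sqrt n(\kappa+h)\to\infty$.*

### 5.3 Asymptotic normality

**Lemma 5.** *Let Assumptions 2–7 and 8(i) hold, with $ns^2\to\infty$ and $h^r=O(s/\sqrt n)$. Then*

$$
\xi_n\equiv\sqrt n\,\Sigma_n^{-1/2}[\hat M(\theta_0)-\mathrm Eg_i(\theta_0)]\xrightarrow{d}\mathrm N(0,I).
$$

Define $V_n=(G^\top\Sigma_n^{-1}G)^{-1}$ and the smoothing bias $B_n=-V_nG^\top\Sigma_n^{-1}\mathrm Eg_i(\theta_0)$.

**Theorem 6.** *Let Assumptions 2–8 hold, with $n(\kappa+h)\to\infty$ and $nh^{2r}=O(\kappa+h)$. Let $\hat\theta=\hat\theta_3$. If $\sqrt n(\kappa+h)\to\infty$, one may also take $\hat\theta=\hat\theta_{2s}$.*

*(i) We have*

$$
V_n^{-1/2}\sqrt n(\hat\theta-\theta_0-B_n)\xrightarrow{d}\mathrm N(0,I),\qquad V_n^{-1/2}\hat VV_n^{-1/2}\xrightarrow{p}I .
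$$

*(ii) If $nh^{2r}=o(\kappa+h)$, then $B_n$ may be omitted, and $nQ(\hat\theta)\xrightarrow{d}\chi^2_{2d_Z-d_\beta-1}$.*

*(iii) For large $n$,*

$$
c\,\mathrm{diag}\big((\kappa+h)I_{d_\beta},1\big)\preceq V_n\preceq C\,\mathrm{diag}\big((\kappa+h)I_{d_\beta},1\big).
$$

*(iv) Suppose in addition that $\|Z_i\|+L_i\le C$, $\omega(x)=x$, $\sum_t\alpha(t)<\infty$ and $\sqrt n(\kappa+h)/\log n\to\infty$. Then (i) and (ii) hold without Assumption 8(ii), and $G^\Delta(\hat\beta-\beta_0)=O_p(\sqrt{(\kappa+h)/n})$.*

For a fixed law with $\kappa>0$, the condition in (ii) is LCG's condition $h=o(n^{-1/(2r)})$, and $V_n$ tends to their efficient variance. Part (iv) shows that, whatever the rank of $G^\Delta$, that many linear combinations of $\beta$ converge at the faster rate.

The choice $h=(\log n)/n$ satisfies the conditions of (ii) for every sequence $\kappa$. It gives uniformly valid Wald inference, with standard errors for $\beta$ of order $\sqrt{\kappa/n}+\sqrt{\log n}/n$.

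In the economic model the limit is explicit. Let

$$
\Omega=\mathrm E\Big[Z_i^cZ_i^{c\top}\int\big\{\tilde I(x/f_{1i}(0))-\tilde I(x/f_{2i}(0))\big\}^2dx\Big],
$$

where $\tilde I(x/0)$ means $1\{x>0\}$.

**Corollary 7.** *Let a fixed law satisfy Assumptions 1–8, with $nh\to\infty$ and $nh^{2r-1}\to0$. Then*

$$
\begin{bmatrix}\sqrt{n/h}\,(\hat\beta_3-\beta_0)\\ \sqrt n\,(\hat\tau_3-\tau_0)\end{bmatrix}\xrightarrow{d}
\mathrm N\left(0,\begin{bmatrix}(G^{\Delta\top}\Omega^{-1}G^\Delta)^{-1}&0\\0&\tau_0(1-\tau_0)\end{bmatrix}\right).
$$

*The same holds for $\hat\theta_{2s}$ if $\sqrt n\,h\to\infty$.*

The variance $\tau_0(1-\tau_0)$ is that of the infeasible estimator $n^{-1}\sum_iH_{1i}(\beta_0)$.

For $\beta$, smoothing has a first-order cost in this model. LCG use a kernel with $r=4$ and the Kaplan–Sun bandwidth, whose target order is $n^{-1/7}$. At that order Theorem 6 gives the rate $n^{4/7}$, with a bias that may be as large as the standard error. Smaller bandwidths do better.

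### 5.4 Optimality

With $h=O(1/n)$, Theorem 4 gives the error $\sqrt{\kappa/n}+1/n$. This cannot be improved over the laws allowed by our assumptions.

**Theorem 8.** *Fix $d_\beta$ and $\tau_0$. There are $\bar\kappa,c>0$ such that, for all large $n$ and all $\kappa\in[0,\bar\kappa]$, two iid laws have the following properties.*

*Both have disagreement probability $\kappa$. Both satisfy Assumptions 2, 3 and 5–8 with constants free of $(n,\kappa)$, and Assumption 1 if $\kappa=0$. For every estimator $\check\beta$ based on $O_1,\dots,O_n$, one of the two laws gives*

$$
\mathrm P\Big(\|\check\beta-\beta_0\|\ge c\big(\sqrt{\kappa/n}+1/n\big)\Big)\ge\frac14 .
$$

### 5.5 A limit law at rate $n$

Under Assumption 1 one can impose sign agreement directly. Let

$$
\hat{\mathcal C}=\{\beta\in\mathcal B:\ \|\beta-\hat\beta_1\|\le n^{-1/4},\ H_{1i}(\beta)=H_{2i}(\beta)\text{ for all }i\le n\}.
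$$

Let $\tilde\beta$ be the centroid of $\hat{\mathcal C}$ under Lebesgue measure, or $\hat\beta_3$ if $\hat{\mathcal C}$ has zero volume.

Let $d_{ji}$ be the gradient of $\mathrm E_{i-1}H_{ji}(\beta)$ at $\beta_0$. Take a Poisson process of points $(u,d_1,d_2)$ whose intensity is Lebesgue measure on $\mathbb R$ times the law of $(d_{1i},d_{2i})$. Define

$$
\mathcal C=\{b\in\mathbb R^{d_\beta}:\ \text{no point has }u\text{ between }d_1^\top b\text{ and }d_2^\top b\}.
$$

**Theorem 9.** *Let a fixed law satisfy Assumptions 1–8, with $\ell_j(S_{i-1},\cdot,\beta)$ nondecreasing for all $\beta$ in a fixed neighborhood of $\beta_0$. Then $\mathrm P(\beta_0\in\hat{\mathcal C})\to1$ and $\operatorname{diam}\hat{\mathcal C}=O_p(1/n)$. Moreover,*

$$
n(\tilde\beta-\beta_0)\xrightarrow{d}\frac{\int_{\mathcal C}b\,db}{\int_{\mathcal C}db},
$$

*and the ratio is almost surely well defined.*

## 6. Application

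In LCG's consumption model, let $z_i$ be log consumption growth, $R_{ji}$ the gross return on asset $j$, and $\beta=(\ln\delta,\gamma)^\top$. The Euler errors are

$$
\Lambda_{ji}(\beta)=\ln\delta-\gamma z_i+\ln R_{ji}.
$$

By Lemma 1, the true value of $\gamma z_i-\ln\delta$ never lies strictly between the two log returns. Each period thus removes a strip from the parameter plane. A point at distance $a$ from the truth is removed with probability of order $a$ per period, which explains the rate $n$.

To interpret Assumption 8, take a design with constant exposures:

$$
z_i=m_i+\sigma\varepsilon_i,\qquad \Lambda_{ji}(\beta_0)=a_j\varepsilon_i,\qquad a_j>0 .
$$

Here $m_i$ is known at date $i-1$. The shock $\varepsilon_i$ is independent of $\mathcal F_{i-1}$, has $\tau_0$-quantile zero, and has a smooth density $f$ with $f(0)>0$. Let both equations use the instruments $Z_i^c$, with $\mathrm E[Z_i^cZ_i^{c\top}]$ nonsingular.

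Put $f_j=f(0)/a_j$ and $\Pi=\mathrm E[Z_i^c(-1,m_i)]$. Differentiation gives

$$
G=\begin{bmatrix}f_1\Pi&-\mathrm EZ^c_i\\(f_1-f_2)\Pi&0\end{bmatrix}.
$$

The first column of $\Pi$ is $-\mathrm EZ^c_i$. Hence $G$ has full rank exactly when $\Pi$ has rank two and $a_1\ne a_2$, which is Assumption 8. In this design, the rank condition used for $\sqrt n$-estimation is the same one that yields rate $n$ for the discount factor and the elasticity of intertemporal substitution.

LCG's simulations draw the ranks of the two assets independently. There $\kappa$ is about $2\tau_0(1-\tau_0)=0.42$, so the faster rate does not appear in their tables.

## 7. Conclusion

The precision with which $\beta$ can be estimated depends on how often the Euler errors differ in sign. In the single-shock model they never do, and the optimal rate is $n$. Smoothed GMM attains the optimal rate whatever that frequency is, provided that instruments are shared and the bandwidth is small.

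We have not treated serially correlated moment functions or more than two choices. Finite-sample performance and the optimal constant at rate $n$ also remain to be studied.

## References

Andrews, D. W. K., Guggenberger, P., 2019. Identification- and singularity-robust inference for moment condition models. *Quantitative Economics* 10.

Antoine, B., Renault, E., 2012. Efficient minimum distance estimation with multiple rates of convergence. *Journal of Econometrics* 170.

Caner, M., 2008. Nearly-singular design in GMM and generalized empirical likelihood estimators. *Journal of Econometrics* 144.

Chernozhukov, V., Hansen, C., 2005. An IV model of quantile treatment effects. *Econometrica* 73.

Chernozhukov, V., Hong, H., 2004. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72.

de Castro, L., Galvao, A. F., 2019. Dynamic quantile models of rational behavior. *Econometrica* 87.

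de Castro, L., Galvao, A. F., Kaplan, D. M., Liu, X., 2019. Smoothed GMM for quantile models. *Journal of Econometrics* 213.

de Castro, L., Galvao, A. F., Nunes, D., 2025. Dynamic economics with quantile preferences. *Theoretical Economics* 20.

de Castro, L., Galvao, A. F., Ota, H., 2026. Cited as described in Liu, de Castro and Galvao (2026).

Devroye, L., Lugosi, G., 1995. Lower bounds in pattern recognition and learning. *Pattern Recognition* 28.

Freedman, D., 1974. The Poisson approximation for dependent events. *Annals of Probability* 2.

Freedman, D., 1975. On tail probabilities for martingales. *Annals of Probability* 3.

Galvao, A. F., Hounyo, U., Lin, J., 2026. GMM for panel data quantile regression. arXiv:2610.12824.

Hall, P., Heyde, C. C., 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Ibragimov, I. A., Has'minskii, R. Z., 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

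Kaplan, D. M., Sun, Y., 2017. Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* 33.

Kim, J., Pollard, D., 1990. Cube root asymptotics. *Annals of Statistics* 18.

Liu, X., de Castro, L., Galvao, A. F., 2026. A smoothed GMM for dynamic quantile preferences estimation. arXiv:2601.20853.

Pakes, A., Pollard, D., 1989. Simulation and the asymptotics of optimization estimators. *Econometrica* 57.

Peñaranda, F., Sentana, E., 2012. Spanning tests in return and stochastic discount factor mean–variance frontiers: a unifying approach. *Journal of Econometrics* 170.

Seo, M. H., Linton, O., 2007. A smoothed least squares estimator for threshold regression models. *Journal of Econometrics* 141.

## Appendix A. Proofs

**Proof of Lemma 1.** Given $\mathcal F_{i-1}$, the set $\{u\in(0,1):\ell_j(S_{i-1},u,\beta_0)\le0\}$ is an interval with left endpoint $0$. Its length is the conditional probability $\tau_0$. ∎

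**Preliminary bounds.** For the limit statements, it suffices to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume that either $\kappa\to0$ or $\kappa\ge c$. We may also assume that each of $ns^2$ and $\sqrt n s^2$ is either bounded or divergent. We take $n$ large throughout.

We use the following law of large numbers (LLN). Let $x_i$ be a function of $S_{i-1}$ or of $O_i$, possibly depending on $n$, with $\mathrm Ex_i^2\le C$. Then $n^{-1}\sum_ix_i-\mathrm Ex_i=o_p(1)$.

For a function of $S_{i-1}$, truncation at level $T$ costs at most $C/T$ in $L^1$, and the truncated variables have autocovariances at most $4T^2\alpha(t)$. For a function of $O_i$, apply this to $\mathrm E_{i-1}x_i$. What remains is a martingale average with variance $O(1/n)$. In particular, $n^{-1}\sum_iL_i\le C$ w.p.a.1.

Define

$$
T_{ji}(\beta,a)=\int|K(v)|\,1\{|\Lambda_{ji}(\beta)-hv|\le\dot\Lambda_ia\}\,dv .
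$$

By Assumption 5, whenever $\|\beta'-\beta\|\le a$,

$$
|\tilde H_{ji}(\beta')-\tilde H_{ji}(\beta)|\le T_{ji}(\beta,a)\le C,\qquad \mathrm E_{i-1}[w_iT_{ji}(\beta,a)]\le CL_ia. \tag{A.1}
$$

Since $\tilde H_{ji}=H_{ji}$ unless $|\Lambda_{ji}|\le h$, Assumptions 5 and 7 give

$$
\mathrm E_{i-1}[w_i|\tilde H_{ji}(\beta)-H_{ji}(\beta)|]\le CL_ih,\qquad \mathrm E_{i-1}[w_i|\Delta_i(\beta_0)|]\le CL_is^2. \tag{A.2}
$$

Expand $\mu_{ji}(\beta_0,hv)$ in $hv$ and use the order of the kernel and Assumption 3. This gives

$$
\|\mathrm E_{i-1}g_i(\theta_0)\|\le CL_ih^r. \tag{A.3}
$$

Splitting $\hat M(\theta_0)$ into a martingale and its compensator now yields

$$
\hat M(\theta_0)=O_p(n^{-1/2}),\qquad \hat M^\Delta(\beta_0)=O_p(\varrho). \tag{A.4}
$$

Finally, (A.1) and Markov's inequality show that, for deterministic $a>0$,

$$
\bar\beta-\beta_0=O_p(a)\quad\Longrightarrow\quad \frac1n\sum_iw_i|\tilde H_{ji}(\bar\beta)-\tilde H_{ji}(\beta_0)|=O_p(a). \tag{A.5}
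$$

The same holds with $o_p$ on both sides.

**Proof of Lemma 2.** (i) Cover $\mathcal B$ by finitely many balls of radius $a$. Apply the LLN to $Z_{ji}$ and, at each center $\beta$, to $Z_{ji}\tilde H_{ji}(\beta)$ and $\|Z_{ji}\|T_{ji}(\beta,a)$. By (A.1) and (A.2), $\sup_\Theta\|\hat M-M\|\le C(a+h)+o_p(1)$. Let $a\downarrow0$.

(ii) We use peeling, as in Kim and Pollard (1990, Lemma 4.1). Fix $\eta\in(0,1)$ and $R>0$. Consider the shells $a<\|b\|\le2a$ with $a=2^lR/n\le a_n$ and $l\ge0$. Each is covered by $N_\eta$ balls of radius $\eta a$ centered in the shell, where $N_\eta$ depends only on $\eta$ and $d_\beta$.

For each center $b^*$ and each $j$, consider

$$
x_i=Z_{ji}[\tilde H_{ji}(\beta_0+b^*)-\tilde H_{ji}(\beta_0)],\qquad x_i'=\|Z_{ji}\|T_{ji}(\beta_0+b^*,\eta a).
$$

By (A.1), both have second moment at most $Ca$. Chebyshev's inequality gives

$$
\mathrm P\Big(\Big\|\frac1n\sum_i(x_i-\mathrm E_{i-1}x_i)\Big\|>\eta a\Big)\le\frac{C}{\eta^2na},
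$$

and likewise for $x_i'$. Summed over all centers and shells, these probabilities total at most $CN_\eta/(\eta^2R)$.

For the compensators, Assumption 6 and the LLN give

$$
\frac1n\sum_i\mathrm E_{i-1}x_i=\mathrm E[\partial_\beta\mu_{ji}(\beta_0,0)]\,b^*+o_p(1)\,a .
$$

The $o_p(1)$ is uniform over centers and shells, because $\omega(2a_n+h)\to0$. Also, $n^{-1}\sum_i\mathrm E_{i-1}x_i'\le C\eta a$ for all centers and shells w.p.a.1.

Hence, outside an event of probability $CN_\eta/(\eta^2R)+o(1)$, the norm in (ii) is at most $C\eta\|b\|$ whenever $R/n<\|b\|\le a_n$. On $\|b\|\le R/n$ it is uniformly $O_p(1/n)$ by (A.1). Choose $\eta$ with $C\eta\le\epsilon$, and then choose $R$ large.

(iii) Part (i) and Assumption 3 give $\check\theta-\theta_0=o_p(1)$. The map $\hat M$ is affine in $\tau$, and its slope differs from the last column of $G$ by $o_p(1)$. Part (ii) with small $\epsilon$ therefore gives, w.p.a.1,

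$$
c\|\check\theta-\theta_0\|\le\|\hat M(\check\theta)-\hat M(\theta_0)\|+O_p(1/n).
$$

Now use (A.4). For $\hat\theta_1$, note that $\|\hat M(\hat\theta_1)\|\le\|\hat M(\theta_0)\|$. ∎

**Proof of Lemma 3.** (i) By (A.2), the contrast and off-diagonal blocks of $\Sigma_n$ are $O(s^2)$, and $\|\Sigma_n-\Sigma^u\|\le Ch$. This proves the upper bound. With Assumption 7, it also proves the lower bound when $\kappa\ge c$.

Suppose $\kappa\to0$. The level block of $\Gamma^{-1}\Sigma_n\Gamma^{-1}$ is bounded below, and its off-diagonal block is $O(s)\to0$. It remains to bound the contrast block from below. Assumption 7 gives

$$
\Sigma_{n,\Delta\Delta}\succeq(c\kappa-Ch)I.
$$

For $h>0$ we need a second bound. The function $\varphi(x)=\min(|x|,|1-x|)$ is 1-Lipschitz. The function $\psi(v)=\varphi(\tilde I(-v))^2$ is supported on $[-1,1]$ and has positive integral. On $\mathcal E_i$,

$$
q_j\equiv\mathrm E[\varphi(\tilde H_{ji}(\beta_0))^2\mid\mathcal F_{i-1},Z_i]=h\int\psi(v)f_{ji}(hv)\,dv .
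$$

By continuity, $f_{1i}-f_{2i}$ has constant sign on $[-c,c]$. Thus $|q_1-q_2|\ge ch$ and $q_j\le Ch$. The reverse triangle inequality in conditional $L^2$ gives

$$
\mathrm E[\Delta_i(\beta_0)^2\mid\mathcal F_{i-1},Z_i]\ge(\sqrt{q_1}-\sqrt{q_2})^2\ge ch\quad\text{on }\mathcal E_i .
$$

Hence $\Sigma_{n,\Delta\Delta}\succeq chI$. A convex combination of the two bounds, with small weight on the first, gives $\Sigma_{n,\Delta\Delta}\succeq c(\kappa+h)I$. Since $ns^2\to\infty$, we have $\kappa+h\ge s^2/2$.

(ii) Let $x_i$ be an entry of $\Gamma^{-1}g_i(\theta_0)g_i(\theta_0)^\top\Gamma^{-1}$. By (A.2), $\mathrm E_{i-1}|x_i|\le CL_i$ and $\mathrm Ex_i^2\le C/s^2$. Therefore

$$
\frac1n\sum_i\mathrm E_{i-1}x_i-\mathrm Ex_i=o_p(1),\qquad \frac1n\sum_i(x_i-\mathrm E_{i-1}x_i)=O_p\big((ns^2)^{-1/2}\big). \tag{A.6}
$$

This proves the claim at $\theta_0$. By (A.2) and (A.5), replacing $\theta_0$ with $\bar\theta$ changes the level block of $\hat\Sigma$ by $o_p(1)$ and the other blocks by $o_p(s^2)$. ∎

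**Proof of Theorem 4.** We prove the bounds for any $\hat\theta=\hat\theta(\bar\theta,\lambda)$ such that $\bar\theta-\theta_0=o_p(1)$, $\lambda=O(n^{-1/2})$, and one of the following holds:

- (a) $ns^2\to\infty$, $\lambda=o(s^2)$ and $\bar\beta-\beta_0=o_p(s^2)$;
- (b) $s^2=O(\lambda)$ and $\bar\beta-\beta_0=O_p(\lambda)$.

This covers all three estimators. The estimator $\hat\theta_{2s}$ falls under (a). The estimator $\hat\theta_2$ falls under (a) if $\sqrt ns^2\to\infty$, and under (b) otherwise. Once $\hat\beta_2-\beta_0=O_p(\varrho)$ is known, $\hat\theta_3$ falls under (a) if $ns^2\to\infty$, since then $\varrho=o(s^2)$. Otherwise $\varrho=O(1/n)$, and it falls under (b).

*Step 1: the weight.* Put

$$
t^2=s^2+\lambda,\qquad F=A_{L\Delta}A_{\Delta\Delta}^{-1},\qquad A_*=A_{LL}-FA_{\Delta L}.
$$

By (A.2) and (A.5), $A=O_p(1)$, while $A_{\Delta\Delta}$ and $A_{L\Delta}$ are $O_p(t^2)$. We claim that

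$$
A_{\Delta\Delta}^{-1}=O_p(t^{-2}),\qquad F=O_p(1),\qquad A_*^{-1}=O_p(1).
$$

Under (a) this follows from Lemma 3, since $A_*$ is also the Schur complement in $\Gamma^{-1}A\Gamma^{-1}$. Under (b), $A_{\Delta\Delta}\succeq\lambda I$ and $t^2=O(\lambda)\to0$. The LLN and (A.5) then give $A_*=\Sigma^u_{LL}+o_p(1)$, and Assumption 7 applies.

Block inversion gives

$$
Q(\theta)=\hat M^\Delta(\beta)^\top A_{\Delta\Delta}^{-1}\hat M^\Delta(\beta)+D(\theta)^2,\qquad D(\theta)=\big\|A_*^{-1/2}[\hat M^L(\theta)-F\hat M^\Delta(\beta)]\big\|. \tag{A.7}
$$

*Step 2: a first rate.* Let $\zeta=\varrho/t+n^{-1/2}$. Then $\zeta\le h^{r-1/2}+2n^{-1/2}\to0$. By (A.4), $Q(\hat\theta)\le Q(\theta_0)=O_p(\zeta^2)$. Since $A=O_p(1)$, Lemma 2(iii) gives $\hat\theta-\theta_0=O_p(\zeta)$.

If $\kappa\ge c$, then $\zeta=O(n^{-1/2})$ and the proof is complete. Assume from now on that $\kappa\to0$.

*Step 3: the rate for $\beta$.* Let $b=\hat\beta-\beta_0$. By Lemma 2(ii),

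$$
\sup_\tau|D(\hat\beta,\tau)-D(\beta_0,\tau)|\le O_p(1)(\|b\|+1/n). \tag{A.8}
$$

Thus $D(\hat\theta)$ and $D(\beta_0,\hat\tau)$ are both $O_p(\zeta)$. Insert (A.7) into the inequality $Q(\hat\beta,\hat\tau)\le Q(\beta_0,\hat\tau)$ and multiply by $\|A_{\Delta\Delta}\|$. This gives

$$
\|\hat M^\Delta(\hat\beta)\|^2\le O_p(\varrho^2)+O_p(t^2\zeta)(\|b\|+1/n).
$$

Because $\lambda=O(n^{-1/2})$ and $\varrho\ge1/n$,

$$
t^2\zeta=t\varrho+(s^2+\lambda)/\sqrt n=O(\varrho).
$$

Lemma 2(ii), Assumption 8(ii) and (A.4) also give $\|b\|\le C\|\hat M^\Delta(\hat\beta)\|+O_p(\varrho)$. Hence $\|b\|^2\le O_p(\varrho^2)+O_p(\varrho)\|b\|$. It follows that $b=O_p(\varrho)$ and $\hat M^\Delta(\hat\beta)=O_p(\varrho)$.

*Step 4: the rate for $\tau$.* The first term of (A.7) is free of $\tau$, so $D(\hat\theta)\le D(\hat\beta,\tau_0)$. The right side is $O_p(n^{-1/2})$ by (A.4), (A.8) and $\varrho=O(n^{-1/2})$. Therefore $\hat M(\hat\theta)=O_p(n^{-1/2})$, and Lemma 2(iii) applies. ∎

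**Proof of Lemma 5.** Put $x_i=\sqrt n\,\Sigma_n^{-1/2}\mathrm E_{i-1}g_i(\theta_0)$. By (A.3) and Lemma 3(i), $\|x_i\|\le CL_i$. The LLN then gives

$$
\xi_n=\sum_i\nu_i+o_p(1),\qquad \nu_i=n^{-1/2}\Sigma_n^{-1/2}[g_i(\theta_0)-\mathrm E_{i-1}g_i(\theta_0)].
$$

By (A.6) and (A.2),

$$
\sum_i\mathrm E_{i-1}\nu_i\nu_i^\top=I+o_p(1)-n^{-2}\sum_ix_ix_i^\top\xrightarrow{p}I,\qquad \sum_i\mathrm E\|\nu_i\|^4\le\frac{C}{ns^2}\to0 .
$$

The sum of a martingale difference array with these two properties converges in law to $\mathrm N(0,I)$ (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance). ∎

**Proof of Theorem 6.** We begin with (iii). For $v=(b^\top,v_\tau)^\top$, Lemma 3(i) shows that $v^\top V_n^{-1}v$ is bounded above and below by constant multiples of

$$
\|G^Lb-v_\tau\mathrm EZ_i^L\|^2+\|G^\Delta b\|^2/s^2 .
$$

This is at most $C(\|b\|^2/s^2+v_\tau^2)$. It is at least $c\|v\|^2$ by Assumption 3. It is also at least $c\|b\|^2/s^2$, either by Assumption 8(ii) or because $\kappa\ge c$. This proves (iii). The bound $V_n\preceq CI$ did not use Assumption 8(ii).

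For (i) and (ii), we adapt the argument of Pakes and Pollard (1989). Define

$$
\mathcal L(\theta)=\sqrt n\,\Sigma_n^{-1/2}[\hat M(\theta_0)+G(\theta-\theta_0)],\qquad P_n=\Sigma_n^{-1/2}GV_n^{1/2}.
$$

The matrix $P_n$ is deterministic and has orthonormal columns. By Lemma 5 and (A.3),

$$
\mathcal L(\theta_0)=\xi_n+O(\sqrt nh^r/s)=O_p(1).
$$

The minimizer $\theta^*$ of $\|\mathcal L\|$ satisfies

$$
V_n^{-1/2}\sqrt n(\theta^*-\theta_0)=-P_n^\top\mathcal L(\theta_0),\qquad V_n^{-1/2}\sqrt n(\theta^*-\theta_0-B_n)=-P_n^\top\xi_n. \tag{A.9}
$$

In particular, $\theta^*\in\Theta$ w.p.a.1.

At both $\theta=\hat\theta$ and $\theta=\theta^*$, Theorem 4 and (iii) give $\beta-\beta_0=O_p(s/\sqrt n)$ and $\tau-\tau_0=O_p(n^{-1/2})$. Moreover, $1/n=o(s/\sqrt n)$, and the contrast block is free of $\tau$. Lemma 2(ii) therefore yields, at both points,

$$
\sqrt n\,\Gamma^{-1}[\hat M(\theta)-\hat M(\theta_0)-G(\theta-\theta_0)]=o_p(1). \tag{A.10}
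$$

Case (a) of the proof of Theorem 4 applies, so Lemma 3 gives $\Sigma_n^{-1/2}A\Sigma_n^{-1/2}\xrightarrow{p}I$. We also have $nQ(\hat\theta)\le nQ(\theta_0)=O_p(1)$ and $\mathcal L(\theta^*)=O_p(1)$. Hence $nQ=\|\mathcal L\|^2+o_p(1)$ at both points.

Now $Q(\hat\theta)\le Q(\theta^*)$ w.p.a.1, while

$$
\|\mathcal L(\hat\theta)\|^2=\|\mathcal L(\theta^*)\|^2+n\|V_n^{-1/2}(\hat\theta-\theta^*)\|^2 .
$$

The last term is therefore $o_p(1)$. Normality follows from (A.9) and Lemma 5.

Under the condition in (ii), $\mathcal L(\theta_0)=\xi_n+o(1)$. The bias is then negligible, and

$$
nQ(\hat\theta)=\|(I-P_nP_n^\top)\xi_n\|^2+o_p(1).
$$

This proves (ii).

For the variance estimator, Lemma 2(ii) and the LLN give $\hat G-G=o_p(1)$. In both matrices, the contrast rows of the last column are exactly zero. By (iii), the $\beta$-rows of $V_n^{1/2}$ are $O(s)$. Consequently,

$$
\Gamma^{-1}(\hat G-G)V_n^{1/2}=o_p(1). \tag{A.11}
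$$

Thus $\Sigma_n^{-1/2}\hat GV_n^{1/2}=P_n+o_p(1)$, and $V_n^{1/2}\hat V^{-1}V_n^{1/2}\xrightarrow{p}I$. This completes (i).

For (iv), note that Steps 1 and 2 of the proof of Theorem 4 do not use Assumption 8(ii). Here $\zeta=O(n^{-1/2})$ and $n^{-1/2}=o(s^2)$. So those steps apply under case (a), in turn, to $\hat\theta_{2s}$, $\hat\theta_2$ and $\hat\theta_3$, and show that each is $\sqrt n$-consistent. So is $\theta^*$.

It remains to verify (A.10) and (A.11). Both follow if, for each $R$,

$$
\sup_{\|b\|\le R/\sqrt n}\|\hat M(\beta_0+b,\tau)-\hat M(\beta_0,\tau)-G_\beta b\|=o_p(s/\sqrt n). \tag{A.12}
$$

Cover this ball by $O(n^{d_\beta/2})$ balls of radius $1/n$. At each center, define $x_i$ and $x_i'$ as in the proof of Lemma 2(ii), with $1/n$ in place of $\eta a$. They are bounded and have conditional second moments at most $Cn^{-1/2}$.

By Freedman (1975), a martingale with increments bounded by $C$ and total conditional variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Cx)\}$. A union bound makes all the martingale averages $O_p(n^{-3/4}\sqrt{\log n})$.

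Summability of $\alpha$ makes the average of $\partial_\beta\mu_{ji}(\beta_0,0)$ differ from its mean by $O_p(n^{-1/2})$. By Assumption 6 and (A.1), the compensators then contribute an error $O_p((h+n^{-1/2})n^{-1/2})$. Both errors are $o_p(s/\sqrt n)$, which proves (A.12).

Finally, $GV_nG^\top\preceq\Sigma_n$ and $\Sigma_{n,\Delta\Delta}=O(s^2)$. Together with $V_n^{-1/2}\sqrt n(\hat\theta-\theta_0)=O_p(1)$, this gives the stated rate. ∎

**Proof of Corollary 7.** By Lemma 1, $\kappa=0$, so $s^2/h\to1$. Let $F_{ji}$ be the conditional distribution function of $\Lambda_{ji}(\beta_0)$ given $\mathcal F_{i-1}$. Monotonicity gives

$$
1\{U_i<F_{ji}(u)\}\le1\{\Lambda_{ji}(\beta_0)\le u\}\le1\{U_i\le F_{ji}(u)\}.
$$

Assumption 6, applied to the constant instrument, gives $F_{ji}(hv)=\tau_0+hvf_{ji}(0)+o(h)$ uniformly in $|v|\le1$.

Fix the state and write $U_i=\tau_0-hx$. For $x\neq0$, $\tilde H_{ji}(\beta_0)\to\tilde I(x/f_{ji}(0))$. Also, $\Delta_i(\beta_0)$ vanishes for $x$ outside a bounded interval. Hence $h^{-1}\mathrm E_{i-1}\Delta_i(\beta_0)^2$ converges to the integral in the definition of $\Omega$. By (A.2) and dominated convergence,

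$$
\Gamma^{-1}\Sigma_n\Gamma^{-1}\to\mathrm{diag}\big(\tau_0(1-\tau_0)\mathrm E[Z_i^LZ_i^{L\top}],\ \Omega\big).
$$

This limit is nonsingular by Lemma 3. Moreover,

$$
\Gamma^{-1}G\,\mathrm{diag}(sI,1)\to\begin{bmatrix}0&-\mathrm EZ_i^L\\G^\Delta&0\end{bmatrix}.
$$

Since $Z_i^L$ contains the constant, $(\mathrm EZ_i^L)^\top\mathrm E[Z_i^LZ_i^{L\top}]^{-1}\mathrm EZ_i^L=1$. The result follows from Theorem 6. ∎

**Proof of Theorem 8.** We use Le Cam's two-point method.

Let $X_i\in\mathbb R^{d_\beta}$ be bounded, with first coordinate one and $\Psi=\mathrm E[X_iX_i^\top]$ nonsingular. Let $U_i$ be uniform on $(0,1)$. Let $\eta_i$ and $\varepsilon_i$ have density $p(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. Take all of these independent, and iid over $i$. For $\sigma\ge0$, set

$$
Y_{ji}=X_i^\top\beta_0+(j+\eta_i)(U_i-\tau_0)+\sigma\varepsilon_i,\qquad \Lambda_{ji}(\beta)=Y_{ji}-X_i^\top\beta,\qquad Z_{ji}=X_i .
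$$

The observation is $O_i=(Y_{1i},Y_{2i},X_i)$ and the state is $S_{i-1}=(X_i,\eta_i)$. Let $\mathcal B$ be a small ball about zero.

*The assumptions hold.* For $\sigma$ and $|u|$ below a small constant, and all $\beta\in\mathcal B$,

$$
\mathrm P(\Lambda_{ji}(\beta)\le u\mid\mathcal F_{i-1})=\tau_0+\frac{u+X_i^\top(\beta-\beta_0)}{j+\eta_i}.
$$

Hence $M(\theta)=G(\theta-\theta_0)$, and $G^\Delta=c_1\Psi$ with $c_1=\mathrm E[(1+\eta_i)^{-1}-(2+\eta_i)^{-1}]>0$. The conditional densities are at most $2$. Assumptions 2, 3, 5, 6 and 8 follow.

The conditional probability of disagreement is $\sigma\,\mathrm E|\varepsilon_i|\,[(1+\eta_i)^{-1}-(2+\eta_i)^{-1}]$. Thus $\kappa=c_1\sigma\,\mathrm E|\varepsilon_i|$ covers an interval $[0,\bar\kappa]$ as $\sigma$ varies, and

$$
\Sigma^u=\begin{bmatrix}\tau_0(1-\tau_0)&\kappa/2\\\kappa/2&\kappa\end{bmatrix}\otimes\Psi .
$$

Assumption 7 follows if $\bar\kappa\le\tau_0(1-\tau_0)$. Assumption 1 holds when $\sigma=0$.

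*The two laws are close.* Compare $\beta_0=0$ with $\beta_0=a\iota_1$, where $a>0$. The pair $(X_i,\,Y_{2i}-Y_{1i})=(X_i,\,U_i-\tau_0)$ has the same law under both. Given $U_i-\tau_0=u$, the variable $Y_{1i}$ equals $u+u\eta_i+\sigma\varepsilon_i$ under the first law and is shifted by $a$ under the second.

For any shift $y$,

$$
\int\big(\sqrt{p(x-y)}-\sqrt{p(x)}\big)^2dx\le y^2\int\{(\sqrt p)'\}^2=\pi^2y^2 .
$$

Adding independent noise cannot increase Hellinger distance, so we may apply this bound to either $u\eta_i$ or $\sigma\varepsilon_i$. The squared Hellinger distance between the two laws of $O_i$ therefore satisfies

$$
\mathsf H^2\le\int_{\mathbb R}\min\Big\{2,\frac{\pi^2a^2}{\max(u^2,\sigma^2)}\Big\}du\le\min\{18a,\ 40a^2/\sigma\}.
$$

Take $a=\max\{1/(72n),\sqrt{\sigma/(160n)}\}$. The total variation distance between the two samples is at most $\sqrt{n\mathsf H^2}\le1/2$. Hence the two probabilities of the event $\|\check\beta-\beta_0\|\ge a/2$ sum to at least $1/2$. Since $a\ge c(\sqrt{\kappa/n}+1/n)$, the result follows. ∎

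**Proof of Theorem 9.** Lemmas 1 and 2(iii) give $\beta_0\in\hat{\mathcal C}$ w.p.a.1. The unsmoothed sample contrast vanishes at $\beta_0$ and throughout $\hat{\mathcal C}$. Lemma 2(ii) with $h=0$ and Assumption 8(ii) therefore give

$$
\sup_{\beta\in\hat{\mathcal C}}\|\beta-\beta_0\|=O_p(1/n). \tag{A.13}
$$

*Inclusion probabilities.* Fix $b_1,\dots,b_k$. Let $N_i$ be the event that the signs at date $i$ differ at one or more of the points $\beta_0+b_l/n$, and let $p_i=\mathrm P(N_i\mid\mathcal F_{i-1})$.

Up to a null event, the signs differ at $\beta$ exactly when $U_i$ lies between $\mathrm E_{i-1}H_{1i}(\beta)$ and $\mathrm E_{i-1}H_{2i}(\beta)$. Let $\pi_i$ be the length of the union over $l$ of the intervals with endpoints $d_{1i}^\top b_l$ and $d_{2i}^\top b_l$. Assumption 6 gives $|np_i-\pi_i|\le CL_i\omega(C/n)$ and $\pi_i\le CL_i$. Hence

$$
\sum_ip_i\xrightarrow{p}\mathrm E\pi_i,\qquad \sum_ip_i^2\xrightarrow{p}0 .
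$$

We argue as in the Poisson approximation of Freedman (1974). Replace $N_i$ by the empty event from the first date at which $p_i>1/2$ or $\sum_{t\le i}p_t>\mathrm E\pi_i+1$. This change is predictable, and w.p.a.1 it has no effect. After it,

$$
\mathrm E\prod_i\frac{1_{N_i^c}}{1-p_i}=1,
$$

while $\prod_i(1-p_i)^{-1}$ is bounded and converges in probability to $e^{\mathrm E\pi_i}$. Therefore

$$
\mathrm P(\text{no }N_i\text{ occurs})\to e^{-\mathrm E\pi_i}=\mathrm P(b_1,\dots,b_k\in\mathcal C). \tag{A.14}
$$

*The limit is well defined.* The matrix $G^\Delta=\mathrm E[Z_i^c(d_{1i}-d_{2i})^\top]$ has full column rank. Hence $b\mapsto\mathrm E|(d_{1i}-d_{2i})^\top b|$ is a norm, and $\mathrm P(b\in\mathcal C)\le e^{-c\|b\|}$. Thus $\int_{\mathcal C}(1+\|b\|)\,db<\infty$ almost surely.

Almost surely, only finitely many Poisson points have $|u|\le\|d_1\|+\|d_2\|$, and none has $u=0$. So $\mathcal C$ contains a ball about zero and has positive volume.

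*Convergence of the centroid.* For finite $R$, let $J_n(R)$ be the integral of $(1,b^\top)^\top$ over those $b$ with $\|b\|\le R$ for which all $n$ pairs of signs agree at $\beta_0+b/n$. Define $J(R)$ in the same way from $\mathcal C$.

By Fubini's theorem, (A.14) and dominated convergence, every mixed moment of $J_n(R)$ converges to that of $J(R)$. These vectors are bounded, so $J_n(R)\xrightarrow{d}J(R)$.

As $R\to\infty$, $J(R)\to J(\infty)$ almost surely. By (A.13) and the $\sqrt n$-consistency of $\hat\beta_1$,

$$
\lim_{R\to\infty}\limsup_n\mathrm P\Big(J_n(R)\ne\int_{n(\hat{\mathcal C}-\beta_0)}(1,b^\top)^\top db\Big)=0 .
$$

The last integral therefore converges in law to $J(\infty)$. The continuous mapping theorem gives the limit of the centroid. ∎
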